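# Uniform Phase Retrieval via Wirtinger Flow: A Sharp Threshold at $\tfrac12 n^{5/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirtinger flow recovers a fixed signal $x\in\mathbb C^n$ from $O(n\log n)$ phaseless Gaussian samples. We ask how many samples are needed for a single draw of the sampling vectors to work for all signals, and we find a sharp threshold at $m=\frac12n^{5/3}$. Above it, the unmodified algorithm converges geometrically for every signal. This holds even though its spectral initialization can be asymptotically orthogonal to the signal until $m$ is of order $n^2$. Below it, for any step sizes and any number of iterations, there is a signal whose output is exactly orthogonal to the truth. The failure is topological and comes from a crossing of the top two eigenvalues of the spectral matrix. The success comes from a complex Perron–Frobenius property, which gives the initial guess the right phases even when it is far from the solution.

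## 1 Introduction

We consider the recovery of $x\in\mathbb C^n$, up to a global phase, from
$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m,$$
where the $a_r$ are i.i.d. $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$. Candès, Li and Soltanolkotabi [8] introduced Wirtinger flow (WF), which is gradient descent from a spectral initialization. They proved that it succeeds with high probability once $m\ge Cn\log n$.

In their theorem the signal is chosen before the sampling vectors. An instrument, however, is built once and then used on many objects. The molecular experiments in [8], for instance, reuse one set of patterns for 51 projections. The semidefinite relaxation that WF is meant to replace recovers all signals simultaneously from $O(n)$ samples [7]. It is natural to ask when WF does.

The proof in [8] suggests the answer $n^2$, since that is when the initial guess becomes uniformly accurate. We show that the answer is $\frac12n^{5/3}$. What decides the matter is whether the initial guess carries consistent phase information, and it can do so while being very inaccurate.

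## 2 Wirtinger Flow on Worst-Case Signals

### 2.1 The algorithm

Let
$$f(z)=\frac1{2m}\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)^2,\qquad Y=\frac1m\sum_{r=1}^my_ra_ra_r^*.$$
WF takes for $z_0$ a leading eigenvector of $Y$ with $\|z_0\|^2=m^{-1}\sum_ry_r$, and iterates
$$z_{\tau+1}=z_\tau-\frac{\mu_{\tau+1}}{\|z_0\|^2}\nabla f(z_\tau),\qquad \nabla f(z)=\frac1m\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)a_ra_r^*z .$$

### 2.2 The initialization as a Perron–Frobenius problem

This subsection is heuristic. Let $\|x\|=1$, and put
$$e_r=a_r/\|a_r\|,\qquad K=n^2/m,\qquad \delta=\sqrt{n/m}.$$
Choose the phases of the $e_r$ so that $x_r=e_r^*x\ge0$. A signal correlated with a few sampling vectors creates spikes of height $d_r\approx Kx_r^2$:
$$Y\approx I+xx^*+\sum_{\text{spikes}}d_re_re_r^*+\text{noise of size }\delta .$$
A spike with $d_r>1$ captures the leading eigenvector. Without noise, though, this matrix has nonnegative entries in a basis made of the spikes and the remainder of $x$. Its leading eigenvector therefore has the same phases as $x$, and gradient descent preserves this property.

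Two spikes of height $\lambda>1$ are coupled through $x$ with strength
$$\frac{\lambda}{\lambda-1}x_1x_2=\frac{\lambda^2}{(\lambda-1)K}\ge\frac4K .$$
By varying the rest of $x$, one can move the noise entry between the two spikes anywhere in a disk of radius $\sqrt2\,\delta$. So the coupling can be cancelled exactly when $\sqrt2\,\delta>4/K$, that is, when $m<\frac12n^{5/3}$.

## 3 Main Results

### 3.1 The threshold for uniform recovery

**Definition 3.1.** Let $\operatorname{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$. Given the sampling vectors and step sizes, the *worst-case error* is
$$\operatorname{err}_\tau=\sup\ \operatorname{dist}(z_\tau,x)/\|x\|,$$
where the supremum is over all $x\ne0$ and all choices of leading eigenvector.

**Theorem 3.2.** *Fix $\varepsilon\in(0,\frac12)$ and $L\ge2$, and let $4n\le m\le n^L$. The following hold with probability tending to one as $n\to\infty$.*

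*(a) If $m\ge(\frac12+\varepsilon)n^{5/3}$, then for every constant step size $\mu_\tau=\mu\in(0,1/n]$ and every $\tau$,*
$$\operatorname{err}_\tau\le n^Ce^{-c\mu\tau},$$
*where $c,C>0$ depend only on $\varepsilon$ and $L$.*

*(b) If $m\le(\frac12-\varepsilon)n^{5/3}$, there is a compact set $\mathcal S$ of unit signals, each giving a simple top eigenvalue of $Y$, with two properties.*

- *(i) For every step size sequence and every $\tau$, some $x\in\mathcal S$ has $x^*z_\tau=0$. Hence $\operatorname{err}_\tau\ge1$.*
- *(ii) For every constant $\mu\in(0,1/n]$, some $x\in\mathcal S$ has $\inf_\tau\operatorname{dist}(z_\tau,x)>0$.*

With $\mu=1/n$, the order of step size analyzed in [8], part (a) gives relative accuracy $\epsilon$ for all signals after $O(n\log(n/\epsilon))$ iterations.

In the range $n^{1.1}\le m=o(n^2)$ the initial guess can be nearly orthogonal to the signal. Take $x\propto w+\sqrt{2/K}\,e_1$, with $w$ a fixed unit vector. Then (5.1) below gives $Y=I+xx^*+2e_1e_1^*+o(1)$, so that $x^*z_0=o(1)$.

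The theorem concerns the deterministic algorithm with an exact eigenvector. Part (b) makes no claim about typical signals or randomized starts. On the other hand, the proof of (b)(i) applies to any refinement of $z_0$ that is continuous in $(y,z_0)$ and commutes with global phases.

### 3.2 Comparison with other guarantees

Later analyses of WF allow larger steps [11] and describe the whole landscape of $f$ [14, 6]. They assume that $x$ is independent of the sampling vectors.

Uniform recovery from $O(n)$ samples is known for other algorithms, such as PhaseLift [7] and, in the real model, truncated WF [9]. The latter discards large observations in the initialization and trims the gradient. Part (b) shows that no continuous, phase-equivariant change to the gradient stage alone can give a uniform error bound at that sample size. The harm that one sampling direction can do is well known for fixed signals [9, 10].

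The closest work is that of Yonel and Yazici [15]. They prove that unmodified WF recovers all signals if $\|Y-I-xx^*\|$ is below a small constant for all unit $x$. Taking $x=e_1$ shows that Gaussian vectors satisfy this only when $m\gtrsim n^2$. We know of no earlier uniform guarantee for WF below that order, and of no earlier lower bound beyond injectivity.

## 4 Leading Eigenvectors

We collect two deterministic facts. The first is the classical obstruction around an eigenvalue crossing [4, 13].

**Lemma 4.1.** *Let $S$ be a continuous map from the sphere $\mathbb S^2$ to Hermitian $2\times2$ matrices. Suppose $(S_{11}-S_{22},S_{12})$ never vanishes and has nonzero degree as a map into $\mathbb R^3\setminus\{0\}$. Then the smaller eigenvalue has no continuous unit eigenvector.*

**Proof.** If $u$ were one, the traceless part of $S$ would be a positive multiple of $I-2uu^*$. Up to homotopy the map would then factor through $\mathbb S^3$, and $\pi_2(\mathbb S^3)=0$. ∎

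The second is a Perron–Frobenius inequality that tolerates complex perturbations. Its proof compares an optimizer with the correctly phased vector, as in the analysis of phase synchronization [3].

**Lemma 4.2.** *Let $S\succeq0$ have off-diagonal entries $-(1+Z_{rs})$, and let $Su=0$. Suppose $\sum|Z_{rs}|^2\le\zeta^2\le1$ over every set of at most $k$ pairs $r<s$. Then*
$$\Big|\sum_ru_r\Big|^2+\frac4{\sqrt k}\|u\|_1^2\ \ge\ \max\Big\{(1-\zeta^2)\|u\|_1^2,\ \min(1,2-2\zeta^2)\|u\|_2^2\Big\}.$$

**Proof.** Put $b_{rs}=|u_ru_s|-\bar u_ru_s$ and $w=\max_{r\ne s}|u_ru_s|$, and let
$$E=\sum_{r\ne s}b_{rs}=\|u\|_1^2-\Big|\sum_r u_r\Big|^2.$$
Since $|u|^TS|u|\ge0=u^*Su$, we have $E\le\sum_{r\ne s}|Z_{rs}||b_{rs}|$. Also $|b_{rs}|^2\le2w\operatorname{Re}b_{rs}$.

Apply Cauchy–Schwarz to the $k$ pairs with the largest $|Z_{rs}|$, and bound the other entries by $k^{-1/2}$. This gives
$$E\le2\zeta\sqrt{wE}+2k^{-1/2}\|u\|_1^2,$$
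and therefore $E\le4\zeta^2w+4k^{-1/2}\|u\|_1^2$. The first bound follows from $4w\le\|u\|_1^2$. The second follows from $\|u\|_1^2\ge\|u\|_2^2+2w$ and $2w\le\|u\|_2^2$. ∎

## 5 Proofs

### 5.1 Preliminaries

By scale invariance we take $\|x\|=1$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending on $\varepsilon$ and $L$, and $\tilde O(\cdot)$ also hides powers of $\log n$. All estimates are uniform in $x$ and in the indices.

Write $u[r]=e_r^*u$, $K_r=\|a_r\|^4/m$ and $d_r=K_r|x[r]|^2$. Then
$$Y=\sum_rd_re_re_r^*,\qquad \nabla f(z)=\sum_rK_r\big(|z[r]|^2-|x[r]|^2\big)z[r]\,e_r .$$
For an index set $J$, put
$$N=Y-I-xx^*,\qquad N_{rs}=e_r^*Ne_s,\qquad N^J=N-\sum_{r\in J}d_re_re_r^*.$$
An index set is *small* if it has at most $n/\log n$ elements.

### 5.2 Expectation and concentration

The next three lemmas hold with probability tending to one and are proved in Appendix A. The rest of Section 5 is deterministic.

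**Lemma 5.1.**

*(i) We have $K_r=(1+o(1))K$, and $e_r^*e_s=\tilde O(n^{-1/2})$ for $r\ne s$. The eigenvalues of $m^{-1}\sum a_ra_r^*$ are $1+O(\delta)$ and at least $1/5$.*

*(ii) For all $u$ and all small $B$, $\sum_{r\in B}|u[r]|^2\lesssim\|u\|^2$.*

*(iii) For all $u_1,\dots,u_4$ and all small $J$, there is a small $B$ disjoint from $J$ such that, with $\Pi_r=K_r\overline{u_1[r]}u_2[r]\overline{u_3[r]}u_4[r]$,*
$$\sum_{r\notin J}\Pi_r=(u_1^*u_2)(u_3^*u_4)+(u_1^*u_4)(u_3^*u_2)+\sum_{r\in B}\Pi_r+\tilde O(\delta)\prod_i\|u_i\| .$$

In particular,
$$u^*N^Ju'=\sum_{r\in B}d_r\overline{u[r]}\,u'[r]+\tilde O(\delta)\|u\|\|u'\|.\tag{5.1}$$

The next two lemmas identify the noise radius $\sqrt2\,\delta$ from above and from below.

**Lemma 5.2.** *Let $m\ge n^{3/2}$ and fix $k$. For all unit $x$ and every set of at most $k$ pairs $r<s$,*
$$\Big(\sum|N_{rs}|^2\Big)^{1/2}\le(\sqrt2+o(1))\delta+\tilde O\big(n^{-1/2}(1+\max_rd_r)\big).$$

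**Lemma 5.3.** *Let $e_1,\tilde e_2$ be the Gram–Schmidt orthonormalization of $e_1,e_2$. Let $\Xi$ be the compression of*
$$\frac1m\sum_{j\ge3}(e_1^*a_j)(a_j^*\tilde e_2)\,a_ja_j^*$$
*to $\{e_1,e_2\}^\perp$. For some absolute constant $\varrho>0$, there is a continuous family of unit vectors $w(\zeta)\perp e_1,e_2$, indexed by complex $|\zeta|\le\varrho$, such that*
$$w^*\Xi w=\delta(\zeta+o(1)),\qquad \max_j|w[j]|=\tilde O(n^{-1/2}).$$
*If $m/n\to\infty$, any fixed $\varrho<\sqrt2$ is allowed.*

### 5.3 Formulas for the gradient

In Sections 5.3–5.5 we assume $m\ge(\frac12+\varepsilon)n^{5/3}$. Put
$$\nu=n^{-1/6},\qquad\theta=(\log n)^{-2},\qquad\omega=\sqrt{\theta/K}.$$
Then $K\lesssim\nu^{-2}$, $\delta\lesssim\nu^2$ and $\delta\sqrt K=K/\sqrt n\lesssim\nu$.

Relabel the $a_r$ and change their phases so that $x_r:=x[r]$ satisfies $x_1\ge x_2\ge\dots\ge0$. Let $1+\lambda$ be the top eigenvalue of $Y$. Using (5.1), and testing $Y$ on $x$ and on $e_r$, we get
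$$N_{rr}=d_r+\tilde O(\delta),\qquad\lambda\ge N_{rr}+x_r^2,\qquad1-o(1)\le\lambda\lesssim1+K.\tag{5.2}$$

Call $r$ *heavy* if $x_r\ge\omega$, and *light* otherwise. The heavy set $H$ has size $\tilde O(K)$ by Lemma 5.1(ii). Hence the Gram matrix of $(e_r)_{r\in H}$ is $I+\tilde O(\nu)$, in both the spectral norm and the maximum row sum norm.

For every $r$, let $q_r$ be the projection of $e_r$ onto the orthogonal complement of $\{e_s:s\in H,\ s<r\}$. Then $e_r-q_r$ is a combination of those $e_s$ with coefficients $\tilde O(n^{-1/2})$. It follows that $\|q_r\|=1-o(1)$ and that $q_r^*e_s=\tilde O(n^{-1/2})$ for $s\ne r$. Set
$$\hat x_r=\max(x_r,\omega),\qquad b_r=x_r/\hat x_r,\qquad D_r=K_r\|q_r\|^2\hat x_r^2=(1+o(1))\max(d_r,\theta).$$

To a vector $z$ we attach the quantities
$$\rho_r=\frac{q_r^*z}{\hat x_r},\quad\alpha=x^*z,\quad\gamma=1-2\|z\|^2,\quad A=\sum_{r\in H}x_r|z[r]|,\quad M=\max\big(1,\max_{r\ge1}|\rho_r|\big).$$
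Note that $A\lesssim\|z\|$. The expansion of $e_r-q_r$ gives
$$z[r]/\hat x_r-\rho_r=\tilde O(n^{-1/2}A/\hat x_r^2)=\tilde O(\nu A/D_r).\tag{5.3}$$

**Lemma 5.4.** *For $\|z\|\le4$ and all $r$,*
$$q_r^*(Y-I)z/\hat x_r=D_rb_r^2\rho_r+b_r\alpha+\tilde O(\nu\|z\|),\tag{5.4}$$
$$-q_r^*\nabla f(z)/\hat x_r=\big(\gamma+D_r(b_r^2-|\rho_r|^2)\big)\rho_r+b_r\alpha+\tilde O(\nu M\|z\|+\nu M^2A).\tag{5.5}$$

**Proof.** Apply Lemma 5.1(iii) with $J=\{r\}\cup\{s\in H:s<r\}$ to $q_r^*Yz$ and to the cubic part of $q_r^*\nabla f(z)$. Within $J$ only the index $r$ contributes. The two main terms are $q_r^*z+\alpha q_r^*x$ and $2\|z\|^2q_r^*z$.

Every $s\notin J$ has $\hat x_s\le\hat x_r$ and $|z[s]|\lesssim M\hat x_s$. Treating heavy and light $s$ separately, Lemma 5.1(ii) gives
$$\sum_{s\in B}d_s|z[s]|\lesssim K\hat x_r\|z\|,\qquad\sum_{s\in B}K_s|z[s]|^3\lesssim K\hat x_r(M^2A+M\|z\|).$$
These sums are multiplied by $q_r^*e_s=\tilde O(n^{-1/2})$. Also $\delta/\hat x_r=\tilde O(\nu)$.

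Finally, use (5.3) to replace $z[r]/\hat x_r$ by $\rho_r$, and (5.3) with $z=x$ to replace $q_r^*x/\hat x_r$ by $b_r$. ∎

Let $P$ project onto the span of the heavy $e_r$. We describe $P^\perp z$ by one more coordinate $\rho_0\in\mathbb C$, to be specified, and the remainder
$$\xi=P^\perp(z-\rho_0x).$$
Put $p_0=\|P^\perp x\|^2$, $p_r=x_r^2$, $d_0=D_0=0$ and $b_0=1$. With sums over $H\cup\{0\}$, we have $\sum p_r=1+o(1)$ and
$$\alpha=\sum p_r\rho_r+O(\|\xi\|)+\tilde O(\nu\|z\|),\qquad\|z\|=(1+o(1))\Big(\sum p_r|\rho_r|^2\Big)^{1/2}+O(\|\xi\|).\tag{5.6}$$
Moreover $A\asymp\sum_{r\in H}p_r|\rho_r|$. All of these follow from (5.3) and the Gram estimate.

**Lemma 5.5.** *If $\|z\|\le4$ and $|\rho_0|\le9$, then*
$$\operatorname{Re}\xi^*\big(-\nabla f(z)-\gamma z-\alpha x\big)\le\Big(C\theta(|\rho_0|+\|\xi\|)+\tilde O(\nu\|z\|)\Big)\|\xi\| .$$

**Proof.** Since $\xi[r]=0$ on $H$, we may apply Lemma 5.1(iii) with $J=H$. Up to $\tilde O(\delta)\|z\|\|\xi\|$, the left side equals
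$$\sum_{s\in B}d_s\operatorname{Re}\big(\overline{\xi[s]}z[s]\big)-\sum_{s\in B'}K_s|z[s]|^2\operatorname{Re}\big(\overline{\xi[s]}z[s]\big)$$
for small sets $B,B'$ of light indices.

Let $\hat z=z-\xi=Pz+\rho_0P^\perp x$. For light $s$ we have $q_s=P^\perp e_s$. So (5.3) gives $|\hat z[s]|\lesssim\omega b$, where $b=|\rho_0|+\tilde O(\nu\|z\|)$. The first term is thus $O(\theta(\|\xi\|+b)\|\xi\|)$.

The map $u\mapsto|u|^2u$ is monotone on $\mathbb C$. Hence the second term, with its minus sign, is at most $\sum_{B'}K_s|\hat z[s]|^3|\xi[s]|\lesssim\theta b^2\|\xi\|$. ∎

### 5.4 General convergence analysis

The following condition takes the place of closeness to the solution.

**Condition 5.6 (Alignment).** Let $v$ be a unit vector with $\alpha_0:=x^*v>0$. Evaluate the quantities above at $z=v$, with $\rho_0=\alpha_0/\lambda$. We call $v$ *aligned* if there is a set $G\subseteq H\cup\{0\}$ containing $0$ such that:

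- **(A1)** $\alpha_0\gtrsim\nu$, $A\lesssim\alpha_0$ and $\|\xi\|\lesssim\theta\rho_0$.
- **(A2)** For $r\in G$, $\arg\rho_r=o(1)$ and $|\rho_r|\ge\rho_0/2$. If also $d_r\le\lambda/2$, then $|\rho_r|\le3\rho_0$.
- **(A3)** $\sum_Gp_r\min(|\rho_r|,1)\gtrsim n^{-2/9}$ and $\sum_{H\setminus G}p_r\le n^{-0.3}$.
- **(A4)** If $d_r\le\lambda/2$, then $|\rho_r|\lesssim1$.
- **(A5)** If $d_r\ge3.9$, then $|\arg\rho_r|\le1.15$ and $|\rho_r|\ge\rho_0/20$.

The reason for (A5) is that near the solution, (5.5) reads $\rho'\approx(1-\rho)(1+D\rho(1+\rho))$ for real $\rho$. This equation has wrong equilibria once $D\ge4$.

**Lemma 5.7.** *If $z_0/\|z_0\|$ is aligned and $\mu\le1/n$, then $\operatorname{dist}(z_\tau,x)\le n^Ce^{-c\mu\tau}$.*

**Proof.** Let $h=\mu/\|z_0\|^2=(1+o(1))\mu$, and let $z(t)$ be the piecewise linear path with $z(\tau h)=z_\tau$.

Lemma 5.1 gives $\sum_rK_r|u[r]|^4\lesssim(1+K)\|u\|^4$. By Hölder's inequality, $\nabla f$ is therefore $O(1+K)$-Lipschitz on bounded sets. So while $\|z\|\le4$,
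$$z'=-\nabla f(z)+O(h(1+K)^2\|z\|)=-\nabla f(z)+O(\nu^2\|z\|).$$

Define $\rho_0(t)$ by $\rho_0'=\gamma\rho_0+\alpha$ and $\rho_0(0)=\alpha(0)/\lambda$, and put $\beta=|\rho_0|$. With $\eta_0=0$, Lemmas 5.4 and 5.5 yield
$$\rho_r'=\big(\gamma+D_r(b_r^2-|\rho_r|^2)\big)\rho_r+b_r\alpha+\eta_r,\qquad\eta_r=\tilde O(\nu M\|z\|+\nu M^2A),\tag{5.7}$$
$$\|\xi\|'\le\gamma\|\xi\|+C\theta(\beta+\|\xi\|)+\tilde O(\nu\|z\|).\tag{5.8}$$
Derivatives of moduli and maxima are one-sided.

**Step 0: an a priori bound.** We claim that, for a large constant $C_0$ and as long as $\|z\|\le4$,
$$M\le\bar M(t):=C_0\big(\theta^{-1/2}+(\lambda t+1/n)^{-1/2}\big).\tag{5.9}$$
Up to a first failure, $\eta_r=\tilde O(\nu\bar M^2)$.

Suppose $d_r>\lambda/2$. Then $D_r\asymp\lambda$ and $|\rho_r(0)|\lesssim\sqrt K$, which is below $\bar M(0)$. At $|\rho_r|=\bar M$ we have $|\rho_r|'\le-c\lambda\bar M^3<\bar M'$.

Suppose $d_r\le\lambda/2$. Then $|\rho_r(0)|\lesssim1$ by (A4). Whenever $|\rho_r|\ge2\theta^{-1/2}$, we have $|\rho_r|'\le-1+\tilde O(\nu\bar M^2)$. The positive part of this bound has integral $o(1)$, so $|\rho_r|\le3\theta^{-1/2}$. This proves (5.9).

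**Step 1: the transient.** Let $t_1=n^{-0.01}/\lambda$. Since $-\operatorname{Re}z^*\nabla f(z)\le z^*Yz$, we have $\|z\|\le1+o(1)$ on $[0,t_1]$. By (5.9),
$$\int_0^{t_1}(M+\nu M^2)\,dt=\tilde O(n^{-0.005}/\lambda).$$

Put $U=\sum_Hp_r|\rho_r|+\beta+\|\xi\|+\alpha_0$. By (A1), $U(0)\lesssim\alpha_0$ and $\nu\lesssim U$. From (5.6)–(5.8),
$$|\alpha|+|\eta_r|=\tilde O\big((M+\nu M^2)U\big),\qquad U'\le\tilde O\big((\lambda+M+\nu M^2)U\big).$$
Grönwall's inequality gives $U\lesssim\alpha_0$ on $[0,t_1]$. Hence $\int_0^{t_1}(|\alpha|+|\eta_r|)\,dt=o(\beta(0))$, and $\beta=(1+o(1))\beta(0)\le2$ on this interval.

The coefficient of $\rho_r$ in (5.7) is real and at most $C\lambda$. It is at least $-C\lambda$ when $|\rho_r|\le2$. So for $r\in G$, and for $d_r\ge3.9$, the argument of $\rho_r$ changes by $o(1)$, and
$$(1-o(1))\min(|\rho_r(0)|,1)\le|\rho_r(t_1)|\le(1+o(1))|\rho_r(0)| .$$
Finally, (5.8) and $\nu t_1\lesssim n^{-0.01}\beta(0)$ give $\|\xi(t_1)\|\lesssim\theta\beta(t_1)$.

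**Step 2: an invariant region.** For $t\ge t_1$ we have $M\lesssim n^{0.005}$. Put $\Gamma=\sum_Gp_r|\rho_r|$ and $\phi_r=\arg\rho_r$, and let $\ell$ be the diameter of $\{\phi_r:r\in G\}$. We claim that, for a large constant $C_1$ and all $t\ge t_1$,
$$\min_{G}|\rho_r|\ge\frac\beta{10},\quad\beta\le9,\quad\|\xi\|\le C_1\theta\beta,\quad\Gamma\ge n^{-0.24},\quad\|z\|\le4,\quad\ell\le\frac1{10}.\tag{5.10}$$
These hold strictly at $t_1$. While they hold, (A3) and (5.6) give
$$\beta\le11\Gamma,\quad\sum_{H\setminus G}p_r|\rho_r|\le n^{-0.05}\Gamma,\quad\|z\|^2\lesssim M\Gamma,\quad\nu\|z\|+|\eta_r|\le n^{-0.03}\Gamma.$$
Therefore $\alpha+\eta_r=\sum_Gp_s\rho_s+O(\theta\Gamma)$. The sum has modulus in $[0.99\Gamma,\Gamma]$, and its argument $\psi$ lies between the extreme phases of $G$. Consequently, for $r\in G$,
$$|\rho_r|'=\big(\gamma+D_r(1-|\rho_r|^2)\big)|\rho_r|+F_r,\qquad0.9\Gamma\le F_r\le1.1\Gamma.\tag{5.11}$$
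For every $r\in H\cup\{0\}$ with $\rho_r\neq0$,
$$\phi_r'=\kappa_r\big(\sin(\psi-\phi_r)+O(\theta)\big),\qquad\kappa_r\asymp\Gamma/|\rho_r|.\tag{5.12}$$

We check that none of the six inequalities in (5.10) can fail first.

1. If $|\rho_r|=\beta/10$, then $|\rho_r|\le1$, so $|\rho_r|'-\beta'/10\ge0.79\Gamma>0$.

2. If $\beta=9$, then $\Gamma\ge0.89$ and $\|z\|\ge\Gamma-o(1)$. So $\beta'\le9(1-2\Gamma^2)+1.1\Gamma+o(1)<0$.

3. If $\|\xi\|=C_1\theta\beta$, then $\|\xi\|'-C_1\theta\beta'\le(C-0.9C_1)\theta\Gamma<0$. Here $C$ does not depend on $C_1$.

4. Since $\gamma\ge-CM\Gamma$, (5.11) is positive when $|\rho_r|\le n^{-0.006}$. By (A3), $\Gamma\gtrsim n^{-2/9-0.006}\gg n^{-0.24}$.

5. Let $W^2=\sum_{H\cup\{0\}}p_r(|\rho_r|-1)_+^2$, so that $W(t_1)\le1+o(1)$. At $W=2$ we have $\|z\|\ge2-o(1)$ and $\frac12(W^2)'\le\gamma W^2+2\|z\|W<0$. Hence $W\le2$ and $\|z\|\le3+o(1)$.

6. To control $\ell$, we first bound the moduli. If $r\in G$ and $d_r\le0.01$, then $|\rho_r|\le4\beta$ throughout, because at equality
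$$|\rho_r|'-4\beta'\le(44D_r-2.5)\Gamma<0.$$
If $d_r>0.01$, the cubic damping in (5.7) gives $|\rho_r|\lesssim1$ for $t\ge2$. So for $t\ge2$ we have $\|z\|^2\lesssim\Gamma$, and $\beta'\ge\beta+(0.9-C\beta)\Gamma$. Item 4 gives $\beta\ge1/n$ throughout. It follows that $\beta\gtrsim1$ for all $t\ge t_2:=2\log n$.

   Next, $(\log\beta)'\ge-31+0.9\Gamma/\beta$, so $\int_{t_1}^{t_2}\Gamma/\beta\,dt\lesssim\log n$. By (5.12), the extreme phases of $G$ move outward by $O(\theta\log n)=o(1)$ before $t_2$. After $t_2$ we have $\kappa_r\asymp1$ on $G$, so $\ell'\le-c\ell+O(\theta)$. Thus $\ell=o(1)$ at all times.

This proves (5.10).

**Step 3: all coordinates approach the solution.** For $t\ge t_2$ and $r\in G$, we have $|\rho_r|\asymp1$ and $F_r=\Gamma+o(1)$. Put $Q=\sum_Gp_r|\rho_r|^2=\|z\|^2+o(1)$. We use the Volterra function familiar from population dynamics,
$$V=\sum_Gp_r\Big(\tfrac12(|\rho_r|^2-1)-\log|\rho_r|\Big).$$
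Cauchy–Schwarz gives $\Gamma\sum_Gp_r/|\rho_r|\ge1-o(1)$ and $Q\ge\Gamma^2-o(1)$. The $D_r$ terms in (5.11) can only decrease $V$. Hence
$$V'\le(1-2Q)(Q-1)+\Gamma^2-1+o(1)=-2(Q-1)^2-(Q-\Gamma^2)+o(1).$$
Also $V\asymp\sum_Gp_r(|\rho_r|-1)^2=(Q-\Gamma^2)+(\Gamma-1)^2+o(1)$. So $V'\le-cV+o(1)$. For $t\ge2t_2$ we conclude that $\|z\|=1+o(1)$ and $|\alpha|=1+o(1)$.

Now let $d_r\ge3.9$. On $[t_1,t_2]$ the forcing $\alpha+\eta_r$ has argument $o(1)$. By (A5), $\rho_r$ therefore stays nonzero in the sector $|\arg\rho|\le1.2$. After $t_2$ we have $\phi_0'=o(1)$, $\psi-\phi_0=o(1)$ and $\kappa_r\gtrsim1$. So (5.12) gives $\phi_r-\phi_0=o(1)$ for $t\ge2t_2$. The radial forcing stays positive, so $\rho_r$ never vanishes.

For $t\ge2t_2$, the rotated coordinates $\sigma_r=e^{-i\phi_0}\rho_r$ satisfy
$$\sigma_r'=\big(-1+D_r(b_r^2-|\sigma_r|^2)\big)\sigma_r+b_r+o(1)(1+|\sigma_r|),$$
and $|\sigma_r|\lesssim\log n$ by (5.9). There are three cases.

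- If $r$ is light, then $|\sigma_r|'\le-\frac12|\sigma_r|+2$.
- If $d_r\ge3.9$, then $|\sigma_r|'=(1-|\sigma_r|)\big(1+D_r|\sigma_r|(1+|\sigma_r|)\big)+o(1)$.
- If $r$ is heavy and $d_r<3.9$, put $u=\sigma_r-1$. The inequality $(2\operatorname{Re}u+|u|^2)(\operatorname{Re}u+|u|^2)\ge-|u|^2/4$ gives $|u|'\le-0.02|u|+o(1)$.

Thus, for every $t\ge3t_2$, after rotating $z$ so that $\alpha>0$, the vector $\Delta=z-x$ satisfies
$$\|\Delta\|=o(1),\qquad\Delta[r]=o(x_r)\ \ (r\in H),\qquad|z[r]|\lesssim\omega\ \ (r\notin H).\tag{5.13}$$

**Step 4: geometric convergence.** Assume (5.13), and let $f_H$ be the heavy part of $f$. On light indices, write
$$|z[r]|^2-x_r^2=\overline{\Delta[r]}z[r]+x_r\Delta[r]$$
and apply Lemma 5.1(iii) with $J=H$. The sums over $B$ are $O(\theta\|\Delta\|^2)$. Therefore
$$2(f-f_H)=\|zz^*-xx^*\|_F^2+(\|z\|^2-1)^2+o(\|\Delta\|^2)\asymp\|\Delta\|^2 .$$

Let $u=\Delta+u'$, where $u'$ lies in the range of $P$ and has $u'[r]=-|\Delta[r]|^2/(2\overline{z[r]})$ on $H$. Then $\|u'\|=o(\|\Delta\|)$, and on $H$,
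$$\operatorname{Re}\big(\overline{u[r]}z[r]\big)=\tfrac12\big(|z[r]|^2-x_r^2\big).$$
Treating the light indices as before,
$$\begin{aligned}\operatorname{Re}u^*\nabla f(z)&=f_H-\operatorname{Re}u^*(\gamma z+\alpha x)+o(\|\Delta\|^2)\\&=f_H+\|\Delta\|^2+3(x^*\Delta)^2+o(\|\Delta\|^2)\ \gtrsim\ f .\end{aligned}$$
Since $\|u\|\lesssim\sqrt f$, we obtain $\|\nabla f\|^2\gtrsim f$.

Because $h(1+K)=o(1)$, every step with $\tau h\ge3t_2$ satisfies
$$f(z_{\tau+1})\le f(z_\tau)-h\|\nabla f(z_\tau)\|^2\le(1-c\mu)f(z_\tau).$$
For these iterates, $\operatorname{dist}^2\lesssim f\lesssim1+K$. For earlier ones, $\mu\tau\lesssim\log n$ and $\|z_\tau\|\le4$. The lemma follows. ∎

### 5.5 Wirtinger flow initialization

The next lemma, together with Lemma 5.7, proves Theorem 3.2(a). It is the only place in part (a) where the constant $\frac12$ is used.

**Lemma 5.8.** *Every unit leading eigenvector $v$ of $Y$ is aligned after multiplication by a phase.*

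**Proof.** Arrange that $\alpha_0=x^*v\ge0$. Since $m\ge(\frac12+\varepsilon)n^{5/3}$, we can fix $\varepsilon_1\in(0,\frac12)$ with
$$\sqrt2K\delta\le4(1-\varepsilon_1)^2.$$
Let $k$ be a large constant depending on $\varepsilon_1$.

**Reduction to the tallest spikes.** Put $T=\{r:d_r\ge(1-\varepsilon_1)\lambda\}\subseteq H$ and $R=N^T$. By (5.1), Lemma 5.1(ii) and the Gram estimate,
$$-o(1)\preceq R\preceq(1-\varepsilon_1/2)\lambda,\qquad\|P^\perp R\|\lesssim\theta,\qquad\|Re_r\|=\tilde O(\delta\sqrt\lambda)\quad(r\in T).$$
The last bound uses $\sum_Bd_s|u[s]|\lesssim\sqrt{K\lambda}\,\|u\|$. In particular $\Phi=(\lambda-R)^{-1}$ is positive definite, with norm $O(1/\lambda)$.

We apply the Birman–Schwinger reduction. Let $F$ have columns $x$ and $(e_r)_{r\in T}$, and let $\Lambda=\operatorname{diag}(1,(d_r)_{r\in T})$. Since $Y-I\preceq\lambda$, we have $F\Lambda F^*\preceq\Phi^{-1}$. Hence
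$$\Lambda^{-1}-F^*\Phi F\succeq0.\tag{5.14}$$
Write $\Lambda F^*v=(\alpha_0,(\lambda w_r)_{r\in T})$. This vector is in the kernel of (5.14), and
$$v=\Phi\Big(\alpha_0x+\lambda\sum_Tw_re_r\Big).$$

Suppose $T\ne\emptyset$. For distinct $r,s\in T$, the identity $\lambda\Phi=I+\Phi R$ gives
$$g_r:=\lambda x^*\Phi e_r=(1+o(1))x_r,\qquad\lambda^2e_r^*\Phi e_s=N_{rs}+\tilde O(\lambda n^{-1/2}).$$
Let $a=1-x^*\Phi x$. It is positive by (5.14), because $g_r\ne0$. Since $R\succeq-o(1)$, we also have $a\le1-1/\lambda+o(1)$.

Put $u_r=g_rw_r/a$. The first kernel equation reads $\alpha_0=\sum_Tu_r$. Take the Schur complement of the entry $a$ in (5.14) and rescale it. The result is a matrix $S\succeq0$ with $Su=0$ and off-diagonal entries $-(1+Z_{rs})$, where
$$Z_{rs}=a\lambda^2e_r^*\Phi e_s/(\bar g_rg_s).$$
We have $|g_rg_s|\ge(1-\varepsilon_1-o(1))\lambda/K$. So by Lemma 5.2, Lemma 4.2 applies with
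$$\zeta=4(1-\varepsilon_1)\frac{\lambda-1}{\lambda^2}+o(1)\le1-\varepsilon_1+o(1).\tag{5.15}$$
For large $k$ this gives $\|u\|_1\lesssim\alpha_0$, with a constant independent of $k$. Therefore
$$\sum_Tx_r|w_r|\lesssim\alpha_0,\qquad\|w\|_1\lesssim\alpha_0\sqrt{K/\lambda}.\tag{5.16}$$
These bounds are trivial if $T=\emptyset$. In both cases,
$$v=\sum_Tw_re_r+v',\qquad v'=\alpha_0\Phi x+\tilde O(\nu\alpha_0/\lambda),\qquad\|v'\|\lesssim\alpha_0/\lambda.\tag{5.17}$$

**Conditions (A1) and (A4).** From $1\le\|w\|_1+\|v'\|$ we get
$$\alpha_0\gtrsim\nu\sqrt\lambda.\tag{5.18}$$
Since $\sum_Hx_r|e_r^*e_s|\lesssim x_s$ for $s\in T$, (5.16) and (5.17) give $A\lesssim\alpha_0$. Also
$$\xi=\rho_0\big(P^\perp R\Phi x+\tilde O(\nu)\big),$$
which has norm $O(\theta\rho_0)$. This proves (A1).

By (5.4),
$$(\lambda-D_rb_r^2)\rho_r=b_r\alpha_0+\tilde O(\nu).\tag{5.19}$$
Since $D_rb_r^2\le d_r$, this gives (A4).

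**The case $\lambda\ge n^{0.01}$.** Take $G=H\cup\{0\}$. For heavy $r$, the right side of (5.19) is $(1+o(1))\alpha_0$ by (5.18).

Moreover $\lambda>D_r$. This is clear if $d_r\le\lambda/2$. Otherwise it follows from (5.2), because $x_r^2\gtrsim n^{0.01}\nu^2$. Hence (A2) and (A5) hold.

For (A3), note that $\rho_0\gtrsim\nu/\sqrt\lambda\ge n^{-2/9}$ if $\lambda\le n^{1/9}$. If $\lambda>n^{1/9}$, then $\|v'\|=o(1)$, so $\sum_T|v[r]|^2=1-o(1)$. Some $r\in T$ then has $|\rho_r|\ge\frac12$, and its weight is $p_r\gtrsim\lambda/K\gtrsim n^{-2/9}$.

**The case $\lambda<n^{0.01}$.** Write $Ne_r=N_{rr}e_r+n_r$ with $n_r\perp e_r$. By (5.1) with $J=\{r\}$, $\|n_r\|=\tilde O(\delta\sqrt\lambda)$. The eigenvector equation gives
$$(\lambda-N_{rr})v[r]=x_r\alpha_0+n_r^*v.$$
For heavy $r$, insert (5.16), (5.17) and (5.3) to obtain
$$(\lambda-N_{rr})\rho_r=\alpha_0+\chi_r+\tilde O(\lambda\nu\alpha_0),\qquad\chi_r=\frac1{x_r}\sum_{s\in T\setminus\{r\}}N_{rs}w_s.\tag{5.20}$$
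By (5.2), the factor $\lambda-N_{rr}$ is positive and equals $\lambda-d_r+o(1)$.

For $s\in T$, the decomposition of $Ne_s$ gives $\sum_{r\in H\setminus\{s\}}|N_{rs}|^2=\tilde O(\delta^2\lambda^2)$. By (5.16),
$$\sum_Hp_r|\chi_r|^2=\tilde O(\lambda\nu^2\alpha_0^2).$$
Take $G=\{0\}\cup\{r\in H:|\chi_r|\le\theta\alpha_0\}$. Then (A2) follows from (5.20). Condition (A3) follows from Markov's inequality and $\rho_0\gtrsim\nu/\sqrt\lambda$.

It remains to prove (A5). Let $d_r\ge3.9$, so that $\lambda\ge3.9-o(1)$. If $T$ is empty, then $\chi_r=0$. Otherwise
$$\chi_r=\sum_{s\in T\setminus\{r\}}\frac{aN_{rs}}{x_rg_s}\,u_s.$$
By Lemma 5.2, any $k$ of these coefficients have $\ell_2$ norm at most
$$\frac{4a}{\sqrt{d_r\lambda}}+o(1)\le\frac{4\cdot2.9}{3.9^2}+o(1)<0.77.$$
Here we used that $(\lambda-1)\lambda^{-3/2}$ decreases for $\lambda\ge3$.

Likewise $\zeta<0.77$ in (5.15). The second bound of Lemma 4.2 then gives $0.81\|u\|_2^2\le(1+O(k^{-1/2}))\alpha_0^2$. For large $k$,
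$$|\chi_r|\le0.77\|u\|_2+k^{-1/2}\|u\|_1\le0.89\,\alpha_0 .$$
Since $\arcsin0.9<1.15$, (5.20) gives (A5). ∎

### 5.6 Failure below the threshold

We now prove Theorem 3.2(b). Let $\lambda_0=2$ if $m\ge n^{1.1}$, and $\lambda_0=n^{0.1}$ otherwise. Put
$$s_*=\frac{\lambda_0^2}{(\lambda_0-1)K\delta}.$$
In the first case $s_*\le\sqrt2(1-2\varepsilon)^{3/2}$. In the second, $s_*=o(1)$. So for some constant $r_0>0$, the disk $|\zeta+s_*|\le r_0$ lies inside the disk of Lemma 5.3.

Choose a constant $\sigma_0>0$ much smaller than $r_0$. On the solid cylinder
$$\mathcal C=\{(\sigma,\zeta)\in\mathbb R\times\mathbb C:|\sigma|\le\sigma_0,\ |\zeta+s_*|\le r_0\},$$
define unit signals by
$$x\ \propto\ w(\zeta)+t\sqrt{1+\sigma}\,e_1+t\sqrt{1-\sigma}\,e_2,\qquad t=\sqrt{\lambda_0/K}\lesssim n^{-1/6}.$$
Let $\mathcal S$ be the image of $\partial\mathcal C$.

**The spectral matrix.** We have $d_{1,2}=(1\pm\sigma+o(1))\lambda_0$. Put $R=N^{\{1,2\}}$.

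The coordinates of $w$, $e_1$ and $e_2$ with index $j\ge3$ are $\tilde O(n^{-1/2})$. Apply Lemma 5.1(iii) with $J=\{1,2\}$ and two of the four vectors in their span. The sum over $B$ is then $\tilde O(K/n)=\tilde O(\delta^2)$. This gives $\|R\|=\tilde O(\delta)$. It also shows that replacing $x$ by $w$ changes $R$ by $\tilde O(t\delta)$. Hence
$$e_1^*Re_2=w^*\Xi w+o(\delta)=\delta(\zeta+o(1)).$$

The vectors $x,e_1,e_2$ are nearly orthonormal, and $\|R\|=o(\lambda_0)$. So the top eigenvalue of $Y-I$ is $\lambda=(1+|\sigma|+o(1))\lambda_0$. Set
$$\Psi=(\lambda-xx^*-R)^{-1},\qquad S=\operatorname{diag}(d_1^{-1},d_2^{-1})-(e_r^*\Psi e_s)_{r,s\le2}.$$
As in (5.14), $S\succeq0$. The map $v\mapsto(d_1v[1],d_2v[2])$ is an isomorphism from the leading eigenspace of $Y$ onto $\ker S$.

Expand $\Psi$ around $(\lambda-xx^*)^{-1}=\lambda^{-1}\big(I+xx^*/(\lambda-1)\big)$. This gives
$$\begin{aligned}-\lambda^2S_{12}&=\frac\lambda{\lambda-1}x[1]\overline{x[2]}+e_1^*Re_2+\tilde O\Big(\frac\lambda{\sqrt n}+t\delta+\frac{\delta^2}\lambda\Big)\\&=\delta\big(s_*+\zeta+O(\sigma_0)+o(1)\big),\end{aligned}$$
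where the choice of $\lambda_0$ makes each error term $o(\delta)$. Similarly,
$$\lambda_0(S_{22}-S_{11})=\frac{2\sigma}{1-\sigma^2}+o(1).$$

On the two ends of $\mathcal C$, $S_{22}-S_{11}$ has the sign of $\sigma$. On its side, $-\lambda^2S_{12}/\delta$ is within $r_0/2$ of $\zeta+s_*$. So on $\partial\mathcal C$ this pair of quantities is linearly homotopic to $(\sigma,\zeta+s_*)$ without passing through zero.

Thus $(S_{11}-S_{22},S_{12})$ has degree $\pm1$ on $\partial\mathcal C\cong\mathbb S^2$. In particular $S\ne0$ there, so the top eigenvalue of $Y$ is simple. By Lemma 4.1, there is no continuous choice of unit leading eigenvector on $\partial\mathcal C$.

**Proof of (i).** The iterate $z_\tau$ is continuous in $(x,z_0)$, and multiplying $z_0$ by a phase multiplies $z_\tau$ by the same phase. Suppose $x^*z_\tau$ never vanished on $\partial\mathcal C$. Then requiring $x^*z_\tau>0$ would select a continuous leading eigenvector, which is impossible.

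**Proof of (ii).** For $m\ge4n$, the measurements almost surely determine every signal up to phase [1]. For $x\in\mathcal S$, the derivative of $\nabla f$ at a solution has norm at most $2\|Y\|\lesssim n^{0.1}$. The effective step size is at most $5/n$.

By compactness, there is thus $f_0>0$ with the following property for all $x\in\mathcal S$: if $f(z)<f_0$, then $x^*z\ne0$, and a step from $z$ does not increase $f$.

The sets $\{f(z_\tau)<f_0\}\subseteq\partial\mathcal C$ are open and increase with $\tau$. By (i), none of them is all of $\partial\mathcal C$. By compactness, some point lies in none of them. Its signal has $f(z_\tau)\ge f_0$ for every $\tau$, which proves (ii). ∎

## A Expectations and Deviations

### A.1 Proof of Lemma 5.1

Part (i) consists of standard Gaussian tail and singular value bounds.

For (ii), a Gaussian matrix with $n$ columns and at most $n$ rows has norm at most $C\sqrt n$, except with probability $e^{-(L+1)n}$. There are at most $m^{n/\log n}\le e^{Ln}$ small sets of maximal size, so a union bound applies.

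For (iii), let the $u_i$ be unit vectors, and clip each $a_r^*u_i$ radially at modulus $\log n$. The clipped products are bounded by $\log^4n$. They are $\tilde O(\sqrt n)$-Lipschitz in $(u_1,\dots,u_4)$. Hoeffding's inequality on a net of mesh $m^{-2}$ shows that their average is uniformly within $\tilde O(\delta)$ of its mean. That mean differs from the stated Gaussian fourth moment by less than any power of $1/n$.

Let $B$ be the set of $r\notin J$ at which some clipping occurs. By (ii), $|B|\lesssim n/\log^2n$. Removing the clipped terms indexed by $J\cup B$ changes the average by $\tilde O(n/m)$. The remaining terms are exactly the $\Pi_r$. ∎

### A.2 Proof of Lemma 5.2

We use the sharp matrix concentration inequality of [5, Section 2.3.2], which builds on [2]. Let $Z$ be a sum of independent centered Hermitian $d\times d$ matrices, each of norm at most $R$. Let $\sigma^2=\|\mathbb EZ^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Then, with probability at least $1-2de^{-t}$,
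$$\|Z\|\le2\sigma+C\Big(\sqrt{v\sigma}\,(\log d)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\Big).\tag{A.1}$$

Fix a set $J$ of at most $2k$ indices. Condition on $(a_r)_{r\in J}$ satisfying the norm and inner product bounds of Lemma 5.1(i), and let $E$ be their span.

Let $(c_{rs})_{r,s\in J}$ be Hermitian, with zero diagonal and unit Frobenius norm. Put $Q=\sum c_{rs}e_se_r^*$ and $\vartheta_j=a_j^*Qa_j$. Then $\mathbb E\vartheta_j^2=1+o(1)$, and
$$\sum_{r,s}c_{rs}\,e_r^*N^Je_s=x^*Xx,\qquad X=\frac1m\sum_{j\notin J}\vartheta_ja_ja_j^*-(\operatorname{tr}Q)I-Q .$$

Let $\tilde a_j$ be the projection of $a_j$ onto $E^\perp$. It is independent of $\vartheta_j$. By Bernstein's inequality, the compression of $X$ to $E^\perp$ is within $\tilde O(m^{-1/2})$ of
$$Z=\frac1m\sum_{j\notin J}\vartheta_j(\tilde a_j\tilde a_j^*-I),$$
except with probability $e^{-\log^2n}$.

We have $\mathbb E(\tilde a\tilde a^*-I)^2=(n-|J|)I$, and the entries of $\tilde a\tilde a^*$ have identity covariance. So $\sigma=(1+o(1))\delta$ and $v\lesssim m^{-1/2}=\delta/\sqrt n$.

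Truncate at $|\vartheta_j|\le\log^3n$ and $\|\tilde a_j\|^2\le2n$, and recenter. This has a negligible effect and gives $R=\tilde O(\delta^2)$. Now (A.1) with $t=\log^2n$ yields $\|Z\|\le(2+o(1))\delta$. The failure probability permits a union bound over all $J$ and over a $(\log n)^{-1}$-net of matrices $c$.

Lemma 5.1(iii) also gives $\|X\|=\tilde O(\delta)$, because $e_r[j]e_s[j]=\tilde O(1/n)$ for $j\notin J$. The component of $x$ in $E$ has norm $O(\sqrt{\max_rd_r/K})$. Therefore
$$|x^*Xx|\le(2+o(1))\delta+\tilde O\Big(\sqrt{\max_rd_r/n}\Big).$$
Finally, $N_{rs}-e_r^*N^Je_s=\tilde O(n^{-1/2}\max_rd_r)$ for $r\ne s$. Maximize over $c$, noting that each pair is counted twice. ∎

### A.3 Proof of Lemma 5.3

Condition on $a_1,a_2$. For an angle $\phi$, the Hermitian part of $e^{-i\phi}\Xi/\delta$ is
$$X_\phi=(mn)^{-1/2}\sum_{j\ge3}\vartheta_j\tilde a_j\tilde a_j^* .$$
Here the $\tilde a_j$ are standard complex Gaussian vectors in dimension $n-2$. The $\vartheta_j$ are i.i.d. and independent of them. They are symmetric, with variance $\frac12$ and all moments finite, and their law does not depend on $\phi$.

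Let $\gamma_l=(1\,2\cdots l)$, and let $\#$ count cycles. Wick's formula gives
$$\mathbb E[\operatorname{tr}X_\phi^l\mid\vartheta]=(mn)^{-l/2}\sum_{\pi\in S_l}(n-2)^{\#(\pi^{-1}\gamma_l)}\prod_{c\in\pi}\sum_j\vartheta_j^{|c|}.$$
We have $\#\pi+\#(\pi^{-1}\gamma_l)\le l+1$, with equality exactly for noncrossing $\pi$ [12]. Since $\sum_j\vartheta_j=O_P(\sqrt m)$, each fixed point of $\pi$ costs a factor $O_P(n^{-1/2})$. The same expansion for two traces shows that $n^{-1}\operatorname{tr}X_\phi^l$ has conditional variance $O_P(n^{-2})$. Hence
$$n^{-1}\operatorname{tr}X_\phi^l=\sum_\pi\prod_{c\in\pi}\delta^{|c|-2}\,\mathbb E\vartheta^{|c|}+o_P(1),$$
where $\pi$ runs over noncrossing partitions without singletons.

If $\delta\to0$, these tend to the moments of the semicircle law on $[-\sqrt2,\sqrt2]$. In general, the first, second and fourth moments are $o(1)$, $\frac12+o(1)$ and $O(1)$. By the Paley–Zygmund inequality, a constant fraction of the eigenvalues then exceeds a positive constant.

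In either case, there are constants $\varrho'>\varrho$ and $c>0$ such that the spectral subspace $V_\phi$ of $X_\phi$ for $[\varrho',\infty)$ has dimension at least $cn$, with probability tending to one. Also $\|\Xi\|_F^2\le2n\delta^2$.

Take $k$ equally spaced angles $\phi_i$, and independent uniform unit vectors $w_i\in V_{\phi_i}$. With probability tending to one, $\max_j|w_i[j]|=\tilde O(n^{-1/2})$. Second moment bounds also give
$$w_i^*w_l=o(1),\qquad w_i^*\Xi w_l=o(\delta)\quad(i\ne l),$$
and show that $\zeta_i=w_i^*\Xi w_i/\delta$ satisfies $|\zeta_i|\le\sqrt{2/c}+o(1)$.

By construction $\operatorname{Re}(e^{-i\phi_i}\zeta_i)\ge\varrho'$. For a large constant $k$, the support function of the convex hull of the $\zeta_i$ is thus at least $\varrho$ in every direction. So the hull contains the disk $|\zeta|\le\varrho$.

Triangulating the hull gives continuous convex weights with $\zeta=\sum_ip_i(\zeta)\zeta_i$. The normalization of $\sum_i\sqrt{p_i(\zeta)}\,w_i$ is the required $w(\zeta)$. ∎
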